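# Bandit Learning with Rational Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a multi-armed bandit problem in which the learner sees ratings instead of rewards. The raters are Bayesian: they know the prior and the learner's policy, and they rate an arm according to their posterior mean of its quality. The learner may attach any message to a recommendation. However, the recommendation is itself evidence of quality, so hiding the history does not remove the bias.

We characterize the Bayesian regret of the best information design, for Bernoulli rewards with means in $[1/4,3/4]$. For every exchangeable prior and every monotone Lipschitz rating rule that is informative at the prior, we prove a dichotomy, up to factors independent of the horizon $T$. If the approval rate that the best arm deserves is uncertain in advance, the optimal regret is that of unbiased feedback. Otherwise it is the optimal cost of a learner who must *buy* every observation.

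For $K$ independent arms with a common density bounded above and below, and users who approve with probability equal to their posterior mean, the optimal regret is $\tilde\Theta(\min\{T^{2/3},KT^{1/3},K^5\})$. With unbiased feedback it is $\tilde O(\min\{\sqrt T,K\})$. Commitment can be decisive: on an instance with threshold users and $\Theta(\log T)$ arms, regret is $\tilde O(T^{1/3})$ with commitment and $\Omega(T/\log T)$ in every equilibrium without it.

## 1 Introduction

A bandit learner repeatedly chooses among arms of unknown quality, and it improves by observing the results. On a content platform the results are reported by people. A person's rating reflects her own experience, and also what she believed beforehand.

Tang and Ho [22] brought this effect into bandit learning. In their beta-herding model, a user treats the displayed ratings as a prior, updates on her experience, and rates according to the posterior. They show that sublinear regret is then impossible. They also give a remedy, which is to hide the history from some users, under the assumption that these users report without bias. With Bayesian persuasion [14] in mind, they ask what a learner can gain by designing the users' information adaptively.

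In this paper we answer that question for users who reason as in Bayesian persuasion. Such users raise a new obstacle. A user who is shown no history still knows that her item was chosen by a learning algorithm. If the algorithm is good, she expects the item to be good, and she puts a disappointing experience down to chance. Her rating then says little. A learner can therefore lose its feedback by becoming accurate.

Our main result identifies when this happens and what it costs (Theorem 4.2). Call the share of users who would approve of the best arm, if they knew its quality, the *verdict*. Assume that the prior is exchangeable and that the rating rule is Lipschitz and informative at the prior. If the verdict is uncertain in advance, a suitable design matches the optimal regret under unbiased feedback, up to a factor depending on the prior and the rule. If the verdict is known in advance, the problem is equivalent, up to constants, to buying unbiased samples at unit price and then committing to an arm. In this second case no design lets the learner earn while it learns.

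We then consider $K$ independent arms with a common density bounded above and below, and users who approve with probability equal to their posterior mean. The verdict is uncertain here, but it becomes predictable as $K$ grows. We prove that the optimal regret is $\min\{T^{2/3},KT^{1/3},K^5\}$ up to logarithmic factors (Theorem 5.2). Thus about $T^{1/12}$ arms already make feedback as expensive as purchased samples.

Natural policies miss this rate by a power of $T$ (Theorem 5.3). Full disclosure does so for $K\le T^{1/6}$. At $K\approx T^{1/4}$, so does every policy that avoids arms it is almost sure are suboptimal, whatever it displays. An optimal learner must make some bad recommendations on purpose. For users with a common below-average threshold, a learner who cannot commit to doing so can suffer nearly linear regret (Theorem 5.4).

## 2 Related Work

We review work on biased feedback, on information design, and on the techniques we use.

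**Bandits with biased feedback.** Tang and Ho [22], and later work on herding in contextual bandits [24] and on affinity bias [10], specify the bias by a fixed behavioral formula. In our setting it is derived from Bayes' rule and depends on the learner's entire policy.

**Information design for bandits.** Incentivized exploration [16, 18, 6, 13] uses disclosure to influence which arm a user takes, while her outcome is observed without bias. We take compliance for granted and study the report. Mansour et al. [18] hide rare exploration among informed recommendations. Our Algorithm 1 reverses this idea and hides informed recommendations among uninformed ones.

The closest work in spirit is by Komiyama and Noda [15]. Their recommender learns from users who deviate from its advice, and learning slows as users come to trust it. In their model, adding a third message makes the total welfare loss bounded. Our main lower bounds hold for every message space.

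**Social learning.** It is classical that public information crowds out private information [3, 5]. Vives [23] showed that public precision can grow as slowly as $n^{1/3}$ in the number $n$ of agents, and this mechanism underlies our full-disclosure rates. Morris and Shin [19] observed that a trusted central bank degrades the price signals on which it relies. Acemoglu et al. [1] compare learning speeds under different rating systems. We optimize jointly over disclosure and arm selection.

**Techniques.** The benchmark with purchased samples goes back to Chernoff [7]. The exponent $2/3$ is familiar from partial monitoring and paid observations [4, 21], where the cost of observing is part of the model. Here that cost is derived. Bernoulli factories and replicas drawn from the prior appear in mechanism design [8]. Theorem 4.5 uses the information ratio of Russo and Van Roy [20], with a higher power as in [17].

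## 3 Problem Setting

There are $K\ge2$ arms, whose qualities $\theta\in[1/4,3/4]^K$ are drawn from a prior $P$ with marginals $P_k$. Let $\theta^*=\max_k\theta_k$ and $\Delta_k=\theta^*-\theta_k$.

The learner commits to a policy. In round $t\le T$ it recommends an arm $I_t$ to a new user and sends her a message $M_t$ from a countable set. She receives a reward $Z_t\sim\mathrm{Bernoulli}(\theta_{I_t})$ and gives feedback $X_t\in\{0,1\}$. The learner sees only $X_t$. Its information in round $t$, written $\mathcal H_t$, consists of its random seed and $X_1,\dots,X_{t-1}$. *Full disclosure* means that $M_t$ is the list of all earlier arms and feedback.

### User feedback models

The user knows $P$, the policy and $t$. Her *belief* $\pi_t$ is the law of $\theta_{I_t}$ given $(I_t,M_t)$. If it has mean $\mu_t$ and variance $v_t$, her posterior mean after a reward of $1$ or $0$ is
$$\mu_t^1=\mu_t+\frac{v_t}{\mu_t},\qquad \mu_t^0=\mu_t-\frac{v_t}{1-\mu_t}.\tag{1}$$

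She gives positive feedback with probability $g(\mu_t^{Z_t})$. The *rating rule* $g:[0,1]\to[0,1]$ is nondecreasing and known to the learner. One may think of $g$ as the distribution function of users' personal standards. It follows that
$$\mathbb P(X_t=1\mid\theta,\mathcal H_t)=b_t+w_t\theta_{I_t},\qquad b_t=g(\mu_t^0),\quad w_t=g(\mu_t^1)-g(\mu_t^0).\tag{2}$$

We call $w_t$ the *sensitivity*. For a given policy, $b_t$ and $w_t$ are functions of $(t,I_t,M_t)$. They are determined recursively in $t$, and the learner knows them. Two rules are of particular interest.

- **Matching users** have $g(x)=x$. Then $w_t=v_t/(\mu_t(1-\mu_t))\in[4v_t,6v_t]$ and $b_t=(1-w_t)\mu_t$. Formally substituting the belief $\mathrm{Beta}(n\rho,n(1-\rho))$ in (2) gives $(\theta+n\rho)/(1+n)$. This is the beta-herding model of [22] with weight $m=1$.
- **Threshold users** have $g(x)=\mathbb 1\{x\ge\tau\}$, as in classical herding models.

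### Regret notions

The Bayesian regret of a policy is $R=\mathbb E\sum_{t\le T}\Delta_{I_t}$. Let $R^*(T)$ be its infimum over all policies, including all choices of messages. We compare it with two benchmarks that involve no users.

- $U(T)$ is the optimal Bayesian regret when the rewards $Z_t$ are observed.
- $V(T)=\inf\mathbb E[N+T\Delta_{\hat k}]$. The infimum is over *experiments*, which adaptively buy $\mathrm{Bernoulli}(\theta_k)$ samples, stop after a random number $N$ of them, and output an arm $\hat k$.

## 4 Bandits with General Priors

In this section we first show how sensitive feedback yields unbiased samples. We then determine the cost of keeping feedback sensitive. Full proofs are in Appendix B.

### 4.1 Feedback as a source of samples

We assume that nearly uninformed users give informative feedback.

**A1.** There is $\gamma\in(0,1)$ such that, for each $k$, every belief $\pi$ with $\pi\ge(1-\gamma)P_k$ as measures has sensitivity at least $\gamma$.

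**Example 1.** For matching users, A1 holds with $\gamma=\min_k\mathrm{Var}(\theta_k)$ if this is positive. By continuity of (1), A1 holds for any continuous $g$ under which each $P_k$ has positive sensitivity. It also holds for threshold users if $\tau$ lies strictly between the two posterior means of each $P_k$.

A *$\gamma$-coin* for arm $k$ is a bit with mean $\frac12+\frac\gamma2(\theta_k-\frac12)$ given $\theta$ and the past.

**Lemma 4.1.** *Let $\gamma\in(0,1)$. Feedback with $w_t\ge\gamma$ can be converted into a $\gamma$-coin for $I_t$. A sequence of $\gamma$-coins for arm $k$ can be converted into an exact $\mathrm{Bernoulli}(\theta_k)$ sample. The expected number of coins used is at most a constant $C_\gamma$ that depends only on $\gamma$.*

### 4.2 Designing information structures

Let $[\underline u,\bar u]$ be the smallest closed interval that contains $\theta^*$ almost surely. The next two conditions say that the verdict $g(\theta^*)$ is, respectively, predictable and unpredictable.

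**A2.** There is $L$ such that $g(\bar u)-g(x)\le L(\underline u-x)_+$ for all $x\le\bar u$.

**A3.** The open interval $(\underline u,\bar u)$ is nonempty, and $g$ is not constant on it.

For example, A2 holds if $\theta^*$ is known and $g$ is Lipschitz. It also holds if the best arm is known to exceed every user's standard by a fixed margin.

**Theorem 4.2.** *Suppose A1 holds.*

*(a) Under A2, for any prior and all $T$,*
$$\frac{V(T)}{1+3L}\le R^*(T)\le C\,V(T),$$
*where $C$ depends only on $\gamma$.*

*(b) Under A3, for any exchangeable prior and all $T$,*
$$U(T)\le R^*(T)\le C\,U(T),$$
*where $C$ depends only on $P$ and $g$.*

*Proof Sketch.* Feedback of sensitivity $w$ can be simulated by buying a sample with probability $w$. Under A2, the sensitivity is at most a constant times the regret that the user expects to suffer. Her expectation is correct on average, so every policy yields an experiment of comparable cost.

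Conversely, Algorithm 1 implements any experiment. It mixes in *decoys*, which are recommendations computed for fictitious quality vectors, and so keeps the beliefs of testers close to the prior.

Under A3, the learner can create doubt without making mistakes. It sends the same message in some worlds where even the best arm is poor and in some where the best arm is excellent. □

> **Algorithm 1** Testing with decoys
>
> **Input:** an experiment that runs on $\gamma$-coins, and $r=\lceil1/\gamma\rceil$.
>
> **Initialization:** start one real copy and $r-1$ fictitious copies of the experiment. Each fictitious copy has its own quality vector, drawn independently from $P$.
>
> **For** each block of $r$ rounds, assign the rounds to the copies by a fresh uniform permutation. In each round:
>
> 1. If the assigned copy has not stopped, recommend the arm it requests, with the message *test*. The real copy gets its coin from the feedback. A fictitious copy gets a simulated coin.
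> 2. Otherwise send the message *pick*. Recommend the real copy's output, or any arm if there is no output yet.

A Lipschitz rule satisfies A2 if $g(\underline u)=g(\bar u)$, and it satisfies A3 otherwise. This gives a complete classification.

**Corollary 4.3.** *Let $P$ be exchangeable, and let $g$ be Lipschitz with positive sensitivity at $P_1$. If $g(\theta^*)$ is almost surely constant, then $R^*(T)=\Theta(V(T))$. Otherwise $R^*(T)=\Theta(U(T))$. The constants depend on $P$ and $g$.*

For threshold users satisfying A1, condition A2 holds when $\tau<\underline u$, and A3 holds when $\tau>\underline u$.

**Remark 4.4.** The two benchmarks can be far apart. Take matching users and three arms with qualities $3/4$, $3/4-T^{-1/3}$ and $1/4$, in random order. Then $L$ and $\gamma$ are absolute constants. Separating the top two arms takes $\Omega(T^{2/3})$ samples, so every information design has regret $\Omega(T^{2/3})$. In contrast, $U(T)=O(\sqrt T)$.

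### 4.3 The worst prior

The constants above deteriorate when users are confident from the start. For matching users, learning nevertheless remains possible uniformly over priors.

**Theorem 4.5.** *For matching users and any prior, Thompson sampling with full disclosure has $R\le\sqrt K\,T^{5/6}(\ln K)^{1/6}$. For every $T$ there is a two-armed prior with $R^*(T)\ge cT^{5/6}$, where $c>0$ is absolute.*

Thus information design cannot improve the worst-case exponent. The theorem also contrasts with the impossibility result of [22]. Beta-herding users count earlier ratings as independent experiences, whereas rational users discount them.

## 5 Bandits with Independent Arms

The constant in Theorem 4.2(b) may grow with the number of arms, and we now quantify this effect. In this section and Appendix C, the qualities are i.i.d. with a density between $1/D$ and $D$ on $[1/4,3/4]$. We write $\ell=\ln T$ and take $T$ sufficiently large. Positive constants $c,C$ may depend on the density and on $g$, but not on $K$ or $T$.

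### 5.1 The optimal regret

We measure the information in round $t$ by
$$j_t=\frac{w_t^2}{q_t(1-q_t)},\qquad q_t=b_t+\frac{w_t}2,$$
with $j_t=0$ if $w_t=0$. Let $J_k=\sum_{t\le T}j_t\mathbb 1\{I_t=k\}$. For $0<\epsilon\le1/12$ define
$$A_k=\Big\{\theta^*\ge\tfrac12,\ \big|\theta_k-\max_{i\ne k}\theta_i\big|\le\epsilon\Big\},\qquad G=\bigcup_kA_k,$$
$$p_\epsilon=\mathbb P(G),\qquad W_\epsilon=\mathbb E\sum_k\mathbb 1_{A_k}J_k.$$
All lower bounds in this section use the fact that low regret requires information in close races.

**Lemma 5.1.** *We have $p_\epsilon\ge c\min\{1,K\epsilon\}$. For every policy and any fixed coefficient functions $b_t,w_t\ge0$ with $b_t+w_t\le1$,*
$$p_\epsilon\le\frac{CR}{T\epsilon}+16\epsilon^2W_\epsilon .$$

**Theorem 5.2.** *For matching users and every $K\ge2$,*
$$c\min\{T^{2/3},\,KT^{1/3},\,K^5/\ell^4\}\le R^*(T)\le C\ell^2\min\{T^{2/3},\,KT^{1/3},\,K^5\}.$$
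*For every rule satisfying A1, $R^*(T)\le C\ell\min\{T^{2/3},KT^{1/3}\}$.*

*Proof Sketch.* Users know $\theta^*$ to within about $1/K$. This uncertainty gives the learner sensitivity $K^{-2}$, and hence information $K^{-4}$ per round, at no cost. Anything more must be paid for in regret. The term $K^5$ corresponds to using only the free information, and the other two terms correspond to Algorithm 1. □

With unbiased feedback, the same prior has $U(T)\le C\ell^2\min\{\sqrt T,K\}$.

### 5.2 Impossibility results

Call a recommendation *hopeless* if $\mathbb P(\Delta_{I_t}=0\mid\mathcal H_t)<T^{-3}$. Call a policy *sincere* if it makes at most $K$ hopeless recommendations in expectation. Thompson sampling is sincere with any messages, since each of its recommendations is hopeless with probability at most $KT^{-3}$.

**Theorem 5.3.** *Consider matching users.*

*(a) If $K\le T^{1/6}$, every full-disclosure policy has $R\ge cKT^{2/3}/\ell^{2/3}$.*

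*(b) If $K\le T^{1/4}$, every sincere policy has $R\ge c\min\{K\sqrt T/\ell,\ K^5/\ell^4\}$.*

At $K=\lfloor T^{1/4}\rfloor$, sincere policies have regret $\tilde\Omega(T^{3/4})$, while the optimum is $\tilde\Theta(T^{7/12})$.

**What if the learner cannot commit?** Once users expect decoys, the learner would prefer not to serve them. Give each threshold user a strategy that specifies her probability of positive feedback for every arm, message and reward. A policy and these strategies form an *equilibrium* if two conditions hold:

- Users follow the threshold rule at every arm–message pair of positive probability, with ties broken arbitrarily.
- The policy minimizes regret against the users' fixed strategies.

This is Nash equilibrium with user payoff $(\theta_{I_t}-\tau)X_t$, so an equilibrium exists for every finite message set.

**Theorem 5.4.** *Consider threshold users with $1/4<\tau<\mathbb E\theta_1$, and let $C\ell\le K\le T$. Every equilibrium has $R\ge cT/\sqrt{K\ell}$.*

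For example, take the uniform density, $11/24<\tau<1/2$ and $K=\lceil C\ell\rceil$. Then A1 holds, so regret with commitment is $O(T^{1/3}\ln^2T)$. Without commitment it is $\Omega(T/\ln T)$.

## 6 Discussion on the Applications

The results concern any system that learns from people who use its output as evidence. Examples include a recommender trained on ratings and an assistant trained on reviewers' approval. In the policing example of [22], an officer may infer that an area is dangerous from having been sent there, even if all past reports are withheld.

In our model, such a system should label some rounds as tests and make the label credible. When the verdict is predictable, this requires actually serving worse items.

These conclusions rest on several assumptions. Users follow recommendations, and they rate the item rather than report their raw experience. They reason from the correct prior and policy. The learner knows their rating rule.

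## 7 Conclusion and Future Work

For exchangeable priors and informative Lipschitz rules, optimal information design makes rational feedback equivalent either to unbiased feedback or to purchased samples. For independent arms and matching users, we located the transition between these regimes up to logarithmic factors.

Three questions remain open: the classification for non-exchangeable priors when A2 fails, the optimal dependence on $K$ in Theorem 4.5, and the optimal regret when users may refuse a recommendation.

## A Useful Lemmas

**Lemma A.1** ([12, Theorem 1]). *Let $s>1$ and $\delta\in(0,1)$. There is an algorithm that, for any unknown $p$ with $sp\le1-\delta$, turns independent $\mathrm{Bernoulli}(p)$ bits into one $\mathrm{Bernoulli}(sp)$ bit. It uses at most $9.5s/\delta$ bits in expectation.*

**Lemma A.2** ([2, proof of Theorem 1]). *In $T$ rounds with i.i.d. rewards in $[0,1]$, UCB1 pulls an arm of gap $\Delta>0$ at most $8\ln T/\Delta^2+1+\pi^2/3$ times in expectation.*

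**Lemma A.3** ([11]). *Let $S$ be a martingale started at $0$, with increments bounded by $B$ in absolute value and predictable variation $\langle S\rangle$. Then*
$$\mathbb P(\exists t:|S_t|\ge x,\ \langle S\rangle_t\le y)\le2\exp\Big(-\frac{x^2}{2y+2Bx/3}\Big).$$

**Lemma A.4.** *In each round the following hold, with $t$ omitted.*

*(i) The user's posterior after reward $0$ is at most $3\pi$ as a measure.*

*(ii) $j\le4w\le4$. For matching users, $j\le Cv^2$ with $C$ absolute.*

*(iii) For $x,x'\in[1/4,3/4]$, the numbers $p=b+wx$ and $p'=b+wx'$ satisfy $p(1-p)\le\frac94q(1-q)$ and $\mathrm{kl}(p,p')\le4j(x-x')^2$.*

*Proof.* (i) The density with respect to $\pi$ is $(1-x)/(1-\mu)\le3$.

(ii) We have $\min\{q,1-q\}\ge w/2$, so $q(1-q)\ge w/4$. For matching users, $q\in[1/4,3/4]$ and $w\le6v$.

(iii) The case $w=0$ is trivial. Otherwise $|p-q|\le w/4\le\frac12\min\{q,1-q\}$. Hence $p(1-p)$ lies between $\frac14q(1-q)$ and $\frac94q(1-q)$, and so does $p'(1-p')$. Now use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. □

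**Lemma A.5.** *Let $P$ be exchangeable. Suppose a policy relabels the arms by a secret uniform permutation and then uses only the new labels. Then $\pi_t$ is the law of $\theta_{I_t}$ given $M_t$ alone.*

*Proof.* The relabeled quality vector is independent of the permutation. Suppose inductively that all earlier coefficients depend only on the round and the message. Then the relabeled qualities and run, up to the choice in round $t$, are jointly independent of the permutation. Hence $I_t$ is uniform and independent of $(M_t,\theta_{I_t})$. This proves the claim and continues the induction. □

## B Proofs for General Priors

### B.1 Proof of Lemma 4.1

The variable $Y=(X_t-b_t-w_t/2)/w_t$ has conditional mean $\theta_{I_t}-\frac12$, and $|Y|\le1/\gamma$. Output $1$ with probability $\frac12+\frac\gamma2Y$. This is a $\gamma$-coin.

Let $a=\gamma/2$. A $\gamma$-coin for arm $k$ has mean $p=(1-a)/2+a\theta_k$, and
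$$\frac{2p}{1+a}=1-\frac{2a}{1+a}(1-\theta_k)\le1-\frac a3.$$
Apply Lemma A.1 with $s=2/(1+a)$ and complement the output. This produces bits of mean $\frac{2a}{1+a}(1-\theta_k)$.

Apply Lemma A.1 to these bits with $s=(1+a)/(2a)$ and $\delta=1/4$, and complement again. The result has mean $\theta_k$. By Wald's identity, the expected number of coins is bounded in terms of $\gamma$. We may assume that at least one coin is always used. □

### B.2 Proof of Theorem 4.2(a)

*Lower bound.* Fix a policy with regret $R$. An experiment can simulate it as follows. In round $t$, with probability $w_t$ buy a sample of $I_t$ and use it as $X_t$. With probability $b_t$ set $X_t=1$. With the remaining probability set $X_t=0$. By (2), the run has the correct law given $\theta$.

At the end, output $I_t$ for a uniformly random $t$. This shows that
$$V(T)\le\mathbb E\sum_tw_t+R.$$

All qualities are at most $\bar u$, so $\mu_t^1\le\bar u$. By A2, Jensen's inequality and Lemma A.4(i),
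$$w_t\le L(\underline u-\mu_t^0)_+\le3L\,\mathbb E[(\underline u-\theta_{I_t})_+\mid I_t,M_t]\le3L\,\mathbb E[\Delta_{I_t}\mid I_t,M_t].$$
Summing gives $V(T)\le(1+3L)R$.

*Upper bound.* Fix an experiment with $\mathbb EN<\infty$. By Lemma 4.1 it can run on $N'$ $\gamma$-coins, where $\mathbb EN'\le C_\gamma\mathbb EN$. Run Algorithm 1. We show by induction on blocks that every *test* round has sensitivity at least $\gamma$, so that the real copy receives valid coins.

At the start of a block, the states of the $r$ copies are identically distributed, and the fictitious states are independent of $\theta$. The copy assigned to a given round $t$ is uniform and independent of $\theta$ and these states.

Let $s_k$ be the probability that a given copy requests arm $k$ in this block. Then $\mathbb P(I_t=k,M_t=\textit{test})=s_k$, and for every Borel set $A$,
$$\mathbb P(I_t=k,\ M_t=\textit{test},\ \theta_k\in A)\ge(1-1/r)\,s_kP_k(A).$$
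The belief therefore dominates $(1-\gamma)P_k$, and A1 applies.

A round can fail to recommend the real output only if it lies in the real copy's first $N'$ blocks or is a test by a fictitious copy. There are at most $(2r-1)\mathbb EN'$ such rounds in expectation, and each costs at most $1/2$. Hence
$$R\le rC_\gamma\mathbb EN+T\,\mathbb E\Delta_{\hat k}.$$
Take the infimum over experiments. □

### B.3 Proof of Theorem 4.2(b)

A learner who sees $Z_t$ can generate $X_t$, so $U(T)\le R^*(T)$. For the upper bound, relabel the arms as in Lemma A.5.

By A3, $g$ is not locally constant at some $z\in(\underline u,\bar u)$. Choose $a>0$ with $\underline u<z-3a$ and $z+3a<\bar u$. Set
$$\gamma'=\min\{\gamma,\ g(z+a^2/4)-g(z-a^2/4)\}>0.$$

*First stage.* Recommend each arm $n_0$ times in a fixed order, with a constant message. Each belief equals $P_1$, so the feedback gives $\gamma$-coins. These yield an estimate $\hat\theta^*$ with $\mathbb E|\hat\theta^*-\theta^*|\to0$ as $n_0\to\infty$.

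Let $E_-=\{\hat\theta^*<z-3a\}$ and $E_+=\{\hat\theta^*>z+3a\}$. The corresponding events for $\theta^*$ have positive probability, so $\mathbb P(E_\pm)$ stays bounded away from zero as $n_0\to\infty$. We can therefore fix $n_0$, depending only on $P$ and $g$, such that
$$p:=\min_\pm\mathbb P(E_\pm)>0,\qquad\mathbb E[\theta^*\mid E_-]\le z-2a,\qquad\mathbb E[\theta^*\mid E_+]\ge z+2a.$$
The first round of any bandit algorithm costs $\mathbb E\theta^*-\mathbb E\theta_1$. Hence this stage costs at most $Kn_0U(T)$.

*Second stage.* Let $\mathcal B$ be any algorithm for unbiased rewards and horizon $T$, with regret $R_{\mathcal B}$. Run it on $\gamma'$-coins using Lemma 4.1. Let $k_t$ be the arm whose coin it awaits in round $t$, and let $r_t=\mathbb E\Delta_{k_t}$.

Each round is independently *live* with probability $\kappa=\min\{\gamma,pa^2/2\}$. In a live round, recommend $k_t$, send *test*, and pass the resulting coin to $\mathcal B$. Feedback from the other rounds is ignored. We design those rounds so that the message *test* has sensitivity at least $\gamma'$.

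*Case 1: $r_t>pa$.* If the round is not live, recommend a uniformly random arm and send *test*. The belief dominates $(1-\kappa)P_1$, so A1 applies.

*Case 2: $r_t\le pa$.* Let $m_\pm=\mathbb E[\theta_{k_t}\mid E_\pm]$. Then $m_-\le z-a$ and $m_+\ge z+a$. Choose weights $\lambda_\pm\ge0$ with $\lambda_-+\lambda_+=1$ and $\lambda_-m_-+\lambda_+m_+=z$.

If the round is not live, recommend $k_t$. On $E_\pm$ send *test* with probability $p\lambda_\pm/\mathbb P(E_\pm)$, and in all other cases send *pick*.

Given a test that is not live, $\theta_{I_t}$ has mean $z$. Its variance is at least $a^2$, because both component means are at least $a$ away from $z$. Given the message *test*, the round is live with probability
$$\frac{\kappa}{\kappa+(1-\kappa)p}\le\frac\kappa p\le\frac{a^2}2.$$
Hence $|\mu_t-z|\le a^2/4$ and $v_t\ge a^2/2$. By (1), $\mu_t^1\ge z+a^2/4$ and $\mu_t^0\le z-a^2/4$. Thus $w_t\ge\gamma'$.

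In both cases the expected regret of the round is at most $r_t/(pa)$. Given $\theta$ and the past, each sample requested by $\mathcal B$ occupies at most $C_{\gamma'}/\kappa$ rounds in expectation. Therefore $\sum_tr_t\le C_{\gamma'}R_{\mathcal B}/\kappa$. Take the infimum over $\mathcal B$. □

### B.4 Proof of Theorem 4.5

Under full disclosure, the likelihood of the past is a function of $M_t$. The user therefore shares the learner's posterior.

Let $I^*$ be the best arm, with ties broken by index. Condition on the disclosed history, and put
$$p_k=\mathbb P(I^*=k),\qquad h_k=\mathbb E[\theta_k\mid I^*=k]-\mathbb E\theta_k.$$
Thompson sampling plays $k$ with probability $p_k$, so its regret in this round is $\sum_kp_kh_k$.

The variance of $\theta_k$ is at least $p_kh_k^2$, so playing $k$ gives sensitivity $w\ge4p_kh_k^2$. By Pinsker's inequality, the feedback then carries information at least $2p_k(wh_k)^2\ge32p_k^3h_k^6$ about $I^*$. The information gained in the round is thus $\iota_t\ge32\sum_kp_k^4h_k^6$. Hölder's inequality gives
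$$\sum_kp_k|h_k|\le\Big(\sum_kp_k^4h_k^6\Big)^{1/6}\Big(\sum_kp_k^{2/5}\Big)^{5/6}\le\sqrt K\,\iota_t^{1/6}.$$
By the chain rule, $\mathbb E\sum_t\iota_t\le\ln K$. Jensen's inequality now gives the upper bound.

For the lower bound, let $\theta$ be $(\frac12+\Delta,\frac12)$ or its reverse, with equal probability. Every belief has variance at most $\Delta^2/4$. By Lemma A.4, the divergence between the two laws of the run is at most $CT\Delta^6$.

Take $\Delta=c_0T^{-1/6}$ with $c_0$ small. The total variation distance is then at most $1/2$, so each round selects the wrong arm with probability at least $1/4$. Hence $R\ge T\Delta/4$. □

## C Proofs for Independent Arms

We use the notation
$$d_k=\tfrac34-\theta_k,\qquad\sigma=8D\ell/K,\qquad B=\{\theta^*<\tfrac34-\sigma\}.$$
The density lower bound gives $\mathbb P(B)\le e^{-K\sigma/D}=T^{-8}$. The symbol $c_0$ denotes a sufficiently small constant.

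### C.1 Proof of Lemma 5.1

We have $\mathbb P(\theta^*\ge1/2)\ge1/(4D)$. Given $\theta^*=x\ge1/2$, the other $K-1$ qualities are independent, and each lies in $[x-\epsilon,x]$ with probability at least $\epsilon/D$. This proves the bound on $p_\epsilon$.

Let $N_k$ be the number of pulls of arm $k$. For $\theta\in A_k$, obtain $\theta'$ by lowering $\theta_k$ by $2\epsilon$. Then $\theta'_k\ge1/2-3\epsilon\ge1/4$, and arm $k$ has gap at least $\epsilon$ under $\theta'$.

The coefficient functions are the same under both vectors. By the chain rule and Lemma A.4(iii), the laws of the run satisfy $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le16\epsilon^2\mathbb E_\theta J_k$. For $f\in[0,1]$, the variational inequality for relative entropy gives
$$\mathbb E_\theta f\le\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})+\ln\mathbb E_{\theta'}e^f\le16\epsilon^2\mathbb E_\theta J_k+2\mathbb E_{\theta'}f.$$

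Take $f=N_k/T$, integrate over $A_k$, and sum over $k$. The prior densities at $\theta$ and $\theta'$ differ by a factor of at most $D^2$. Also $\sum_k\mathbb E[N_k\mathbb 1\{\Delta_k\ge\epsilon\}]\le R/\epsilon$. Hence
$$\frac1T\sum_k\mathbb E[\mathbb 1_{A_k}N_k]\le16\epsilon^2W_\epsilon+\frac{2D^2R}{T\epsilon}.$$
On $G$ the top two qualities are within $\epsilon$, so $A_k$ holds for every arm with $\Delta_k\le\epsilon$. The left side is therefore at least $p_\epsilon-R/(T\epsilon)$. □

### C.2 Proof of Theorem 5.2

*Lower bound.* We have $d_k^2\le2\sigma^2+\Delta_k+\mathbb 1_B$. Put $y_t=\mathbb E[\Delta_{I_t}+\mathbb 1_B\mid I_t,M_t]$, which is at most $2$. Then
$$v_t\le\mathbb E[d_{I_t}^2\mid I_t,M_t]\le2\sigma^2+y_t,\qquad\text{so}\qquad j_t\le C(\sigma^4+y_t).$$
The first round alone gives $R\ge c$. Hence $\mathbb E\sum_ty_t\le R+T^{-7}\le CR$, and
$$W_\epsilon\le\mathbb E\Big[\mathbb 1_G\sum_tj_t\Big]\le C(p_\epsilon T\sigma^4+R).$$

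Choose $\epsilon=c_0\min\{T^{-1/3},\sigma^{-2}T^{-1/2}\}$. In Lemma 5.1 the term containing $\sigma$ is then at most $p_\epsilon/2$, and $\epsilon^2\le1/(T\epsilon)$. Therefore
$$R\ge cT\epsilon p_\epsilon\ge c\min\{T^{2/3},\ K^2\sqrt T/\ell^2,\ KT^{1/3},\ K^5/\ell^4\}.$$
For large $T$ the second entry exceeds the third and can be dropped.

*Upper bound with decoys.* The upper bound in Appendix B.2 uses only A1, which matching users satisfy. It therefore suffices to bound $V(T)$.

Put $\epsilon=T^{-1/3}$ and keep the first $K'=\min\{K,\lceil1/\epsilon\rceil\}$ arms. If $K'<K$, this lowers the expected best quality by at most $D/K'$, which costs at most $DT^{2/3}$. Let $\Delta'_k$ denote gaps within the retained set. Conditioning on the other arms shows that $\Delta_k'$ has density at most $D$ on $(0,\infty)$.

Use successive elimination [9]. In phase $n$, sample each surviving arm once. Discard arms whose empirical mean trails the leader by more than $2\sqrt{2\ell/n}$. Stop when one arm remains or $4\sqrt{2\ell/n}\le\epsilon$, and output any survivor.

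This buys at most $CT\ell$ samples. By Hoeffding's inequality, all empirical means are within $\sqrt{2\ell/n}$ of the truth, except on an event of probability at most $C\ell T^{-3}$. That event contributes $O(1)$ to the cost.

Outside that event, the best retained arm survives. Every other arm is sampled at most $C\ell/\max\{\Delta'_k,\epsilon\}^2$ times, and the best is sampled no more often than some other arm. These bounds sum to at most $C\ell K'/\epsilon$ in expectation.

The output has gap at most $\epsilon$. This gap is nonzero only if some $\Delta'_k\in(0,\epsilon]$, which has probability at most $DK'\epsilon$. The total cost is thus at most $C\ell K'T^{1/3}\le C\ell\min\{T^{2/3},KT^{1/3}\}$.

*Upper bound without messages.* Relabel the arms as in Lemma A.5 and send a constant message. For every Borel set $A$,
$$\mathbb P(\theta_{I_t}\in A)\le\sum_k\mathbb P(\theta_k\in A),$$
so the belief has density at most $DK$. Its variance is therefore at least $1/(12D^2K^2)$. Matching users then have $w_t\ge\gamma_K:=1/(3D^2K^2)$ in every round.

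Run UCB1 on $\gamma_K$-coins. By Lemma A.2,
$$R\le KD\int_0^{1/2}\min\Big\{Tx,\frac{C\ell}{\gamma_K^2x}\Big\}dx\le CK^5\ell^2.\qquad\square$$

The same calculation with unbiased rewards, on $\min\{K,\lceil\sqrt T\rceil\}$ arms, gives the bound on $U(T)$ stated in Section 5.1.

### C.3 Confidence bounds

Let $J_{k,t}=\sum_{s<t}j_s\mathbb 1\{I_s=k\}$. When $J_{k,t}\ge\ell$, define
$$\hat\theta_{k,t}=\frac1{J_{k,t}}\sum_{s<t:\ I_s=k,\ w_s>0}\frac{j_s}{w_s}(X_s-b_s),\qquad\beta_{k,t}=40\sqrt{\ell/J_{k,t}}.$$
Let $\mathcal E$ be the event that $|\hat\theta_{k,t}-\theta_k|\le\beta_{k,t}$ for all such $k$ and $t$.

**Lemma C.1.** *Let $K\le T$, and let $F$ be an event of probability at least $1-T^{-8}$. Call a run* typical *if $\mathcal E\cap F$ holds and $\mathbb P(\mathcal E\cap F\mid\mathcal H_t)>1-T^{-3}$ for all $t\le T$. A run is typical with probability at least $1-T^{-3}$.*

*Proof.* Given $\theta$, the terms $(j_s/w_s)(X_s-b_s-w_s\theta_k)$ over pulls of $k$ are martingale differences. By Lemma A.4 they are bounded by $4$ and have conditional variance at most $\frac94j_s$.

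For each $y=2^i\ell\le4T$ with $i\ge0$, apply Lemma A.3 with deviation $40\sqrt{\ell y}$ and variation $9y/2$. The probability of a violation while $J_{k,t}\in[y,2y]$ is at most $2T^{-13}$. A union bound gives $\mathbb P(\mathcal E^c)\le T^{-8}$.

By Markov's inequality and a union bound over $t$, the condition on posteriors fails with probability at most $2T^{-4}$. □

Since $j_t\le4$, atypical runs contribute at most $4T^{-2}$ to $\mathbb E\sum_tj_t$.

### C.4 Proof of Theorem 5.3

Apply Lemma C.1 with $F=B^c$.

*(a)* Under full disclosure the user shares the learner's posterior. On a typical run, a pull of $k$ with $J_{k,t}\ge\ell$ therefore has
$$v_t\le\beta_{k,t}^2+T^{-3}\le C\ell/J_{k,t}.$$
Hence $j_tJ_{k,t}^2\le C\ell^2$. This also holds when $J_{k,t}<\ell$, because $j_t\le4$.

Each pull thus increases $J_{k,t}^3$ by at most $C\ell^2$, so $J_k\le C\ell^{2/3}T^{1/3}$. Since $\mathbb P(A_k)\le2D\epsilon$,
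$$W_\epsilon\le CK\epsilon\,\ell^{2/3}T^{1/3}+4T^{-2}.$$
Take $\epsilon=c_0T^{-1/6}\ell^{-1/3}$. Then $K\epsilon\le1$ and $16\epsilon^2W_\epsilon\le p_\epsilon/2$. Lemma 5.1 gives $R\ge cKT\epsilon^2$, as claimed.

*(b)* On a typical run, suppose that $d_k>2\sigma$ and $J_{k,t}\ge160^2\ell/d_k^2$. Then $\beta_{k,t}\le d_k/4$, and so
$$\hat\theta_{k,t}+\beta_{k,t}\le\tfrac34-d_k/2<\tfrac34-\sigma.$$
The inequality between the outer terms is $\mathcal H_t$-measurable, and on $\mathcal E\cap B^c$ it implies $\Delta_k>0$. Recommending $k$ in this round is therefore hopeless.

Put $e_k=d_k^2\mathbb 1\{d_k>2\sigma\}$. On a typical run, the pulls of $k$ that are not hopeless contribute at most $160^2\ell+1$ to $\sum_tj_te_{I_t}$. Each hopeless pull contributes at most $1$. Sincerity gives
$$\mathbb E\sum_tj_te_{I_t}\le CK\ell.$$

Next, $v_t\le4\sigma^2+\mathbb E[e_{I_t}\mid I_t,M_t]$. When $v_t>8\sigma^2$, it follows that $\sqrt{j_t}\le C\,\mathbb E[e_{I_t}\mid I_t,M_t]$. Since $j_t$ and $v_t$ are functions of $(t,I_t,M_t)$,
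$$\mathbb E\sum_tj_t^{3/2}\mathbb 1\{v_t>8\sigma^2\}\le CK\ell.$$
In the other rounds $j_t\le C\sigma^4$. Hölder's inequality now gives
$$W_\epsilon\le Cp_\epsilon T\sigma^4+C(p_\epsilon T)^{1/3}(K\ell)^{2/3}.$$

Take $\epsilon=c_0\min\{T^{-1/4}\ell^{-1/2},\sigma^{-2}T^{-1/2}\}$. Then $K\epsilon\le1$, so $p_\epsilon\ge cK\epsilon$, and
$$\frac{16\epsilon^2W_\epsilon}{p_\epsilon}\le C\epsilon^2T\sigma^4+C(\epsilon^4T\ell^2)^{1/3}\le\frac12.$$
Lemma 5.1 gives $R\ge cKT\epsilon^2$, as claimed. □

### C.5 Proof of Theorem 5.4

Every belief that occurs with positive probability has a density, so $\mu_t^0<\mu_t^1$. However ties are broken, feedback therefore has mean $b_t+w_t\theta_{I_t}$ with $w_t\ge0$. Lemmas 5.1 and C.1 apply.

Let $a=(\mathbb E\theta_1-\tau)/5$, and let $\bar\theta_{-k}$ be the average quality of the arms other than $k$. Let $F$ be the event that $\bar\theta_{-k}\ge\tau+4a$ for all $k$. Hoeffding's inequality gives $\mathbb P(F)\ge1-T^{-8}$ when $C\ell\le K\le T$.

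*Step 1: the learner abandons arms known to be poor.* We claim that, almost surely, the policy never recommends an arm $k$ for which
$$\mathbb P(\theta_k\le\bar\theta_{-k}-a\mid\mathcal H_t)>1-T^{-3}.\tag{3}$$

Otherwise, consider the following deviation at the first such recommendation. Draw $\theta'_k$ independently from the posterior of $\theta_k$, and continue running the policy. Whenever it calls for $k$, recommend a uniformly random other arm and ignore the feedback. Give the policy instead a simulated bit of mean $b+w\theta'_k$, using the coefficients of the recommendation it intended.

The likelihood factors over arms, so the qualities are independent given $\mathcal H_t$. Hence $(\theta_{-k},\theta'_k)$ together with the simulated run has the same conditional law as $\theta$ together with the original run.

Let $n\in[1,T]$ be the number of remaining pulls of $k$ in the original run. The deviation raises the expected reward by
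$$\mathbb E[n(\bar\theta_{-k}-\theta_k)\mid\mathcal H_t]\ge a(1-T^{-3})-T^{-2}>0.$$
This contradicts equilibrium.

*Step 2: poor arms supply little information.* On a typical run, suppose that $\theta_k\le\tau+a$ and $J_{k,t}\ge1600\ell/a^2$. Then $\hat\theta_{k,t}+\beta_{k,t}\le\tau+3a$. This inequality is $\mathcal H_t$-measurable, and on $\mathcal E\cap F$ it implies $\theta_k\le\bar\theta_{-k}-a$. So (3) holds and $k$ is not recommended. Consequently
$$\mathbb E\sum_tj_t\mathbb 1\{\theta_{I_t}\le\tau+a\}\le CK\ell.$$

*Step 3: all information requires poor arms.* If $j_t>0$, then $\mu_t^0\le\tau$. By Markov's inequality, the posterior after reward $0$ gives mass at least $a$ to $\{\theta_{I_t}\le\tau+a\}$. By Lemma A.4(i), $\pi_t$ gives this event mass at least $a/3$. Conditioning on $(I_t,M_t)$ in Step 2 yields
$$W_\epsilon\le\mathbb E\sum_tj_t\le CK\ell.$$

Finally take $\epsilon=c_0/\sqrt{K\ell}$. Since $K\ge\ell$, we have $p_\epsilon\ge cc_0$, while $16\epsilon^2W_\epsilon\le Cc_0^2\le p_\epsilon/2$. Lemma 5.1 gives $R\ge cT/\sqrt{K\ell}$. □
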